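# Learning with Selected-Completely-at-Random Complementary Labels: The Minimax Price of Unknown Class Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In complementary-label learning, the learner sees only classes to which an example does not belong. Existing estimation error bounds for the Selected-Completely-at-Random (SCAR) generation process take the class priors as given, and estimating the priors has been thought to require irreducibility. We remove both requirements. The distribution is identifiable unless only two classes occur and the label is independent of the features. We give a learner that is told neither the priors nor the individual selection probabilities, and we bound its sample complexity. The bound is explicit in the number of classes, the labeling rate, the mass outside the two largest classes, and the advantage of the best classifier over the majority rule. A lower bound matches it up to one logarithmic factor when the labeling rate is at least of order $1/q$, where $q$ is the number of classes. The risk-corrected one-versus-rest estimator also keeps its $n^{-1/2}$ rate without known priors whenever three classes occur.

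## 1 Introduction

Complementary-label learning asks for a multi-class classifier trained on examples that are annotated only with wrong classes (Ishida et al., 2017). Consistency guarantees depend on knowing how these annotations are generated. Most assume uniform generation (Ishida et al., 2019; Feng et al., 2020). Others estimate a transition matrix from ordinary labels (Yu et al., 2018), as is still done in recent work (Mai et al., 2026).

Wang et al. (2024) introduced the SCAR process, in which each wrong class $k$ is reported with its own probability $c_k$; see also Wang et al. (2026). For their method SCARCE, their Theorems 7 and 10 bound the estimation error of the one-versus-rest (OVR) risk by
$$\mathcal O_p\Big(\sum_k\big(1/\sqrt{n_k^{\rm N}}+1/\sqrt{n_k^{\rm U}}\big)\Big).$$
Here $n_k^{\rm N}$ and $n_k^{\rm U}$ count the examples with and without complementary label $k$. The estimator uses the true class priors. Since label frequencies are observable, this amounts to knowing every $c_k$. For unknown priors, they state that irreducibility is necessary, and their bounds do not cover estimated priors.

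The obstacle is real in binary positive-unlabeled (PU) learning. Minimax rates are known when the labeling probability is given (Coudray et al., 2023), but agnostic learning with an unknown prior is impossible in general (Mansouri and Ben-David, 2025). We show that the obstacle disappears when the $q$ binary problems are treated jointly. Table 1 compares the guarantees.

**Table 1.** Guarantees under class-wise random selection.

| Result | Multi-class | Unknown priors and rates | Irreducibility-free | Error bound | Lower bound |
|---|---|---|---|---|---|
| Coudray et al. (2023) | ✗ | ✗ | ✓ | ✓ | ✓ |
| SCARCE, given priors | ✓ | ✗ | ✓ | ✓ | ✗ |
| SCARCE, estimated priors | ✓ | ✓ | ✗ | ✗ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ |

Our contributions are the following.

- Methodologically, we recover the priors from pairs of complementary labels. A linear program suffices when three classes occur. Testing candidate priors against learned classifiers can save a further factor of order $q$ in sample size.
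- Theoretically, we characterize identifiability and prove upper and lower bounds on the sample complexity that match up to a logarithmic factor (Theorems 4 and 6).
- For SCARCE itself, we prove an estimation error bound that needs neither known priors nor irreducibility (Theorem 8).

## 2 Preliminaries

This section fixes the notation and the generation process.

### 2.1 Learning with Ordinary Labels

Let $(x,y)$ be a random pair in $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,q\}$ and $q\ge3$. The priors $\pi_k=\mathbb P(y=k)$ form a vector $\pi$ in the probability simplex $\Sigma$. In the analysis we number the classes so that $\pi_1\ge\pi_2\ge\cdots$. The learner does not know this order.

The accuracy of $h:\mathcal X\to\mathcal Y$ is $A(h)=\mathbb P(h(x)=y)$. We identify a label with the constant classifier that predicts it, and we abbreviate $h(x)$ to $h$ inside expectations.

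Let $\mathcal H$ be a finite class of classifiers; Appendix A.2 treats infinite classes. The estimation error for the 0-1 loss is
$$\mathcal E(h)=\max_{h'\in\mathcal H}A(h')-A(h).$$
Two quantities govern our bounds:
$$S=1-\pi_1-\pi_2,\qquad \Delta=\Big(\max_{h\in\mathcal H}A(h)-\pi_1\Big)_+.$$
Thus $S>0$ means that at least three classes occur, and $\Delta>0$ means that some member of $\mathcal H$ beats the majority rule.

### 2.2 Generation Process of Complementary Labels

The learner observes $n$ i.i.d. copies of $(x,\bar y)$, where $\bar y\in\{0,1\}^q$ marks the complementary labels. We use the process in Algorithm 4 of Wang et al. (2024), with its class-wise draws taken to be independent.

**Assumption 1 (SCAR generation).** We have $\bar y_k=b_k\,\mathbb I(y\ne k)$. The coins $b_k\sim\mathrm{Bernoulli}(c_k)$ are independent of each other and of $(x,y)$. The frequencies $\bar\pi_k=\mathbb P(\bar y_k=1)=c_k(1-\pi_k)$ are all at least some $\lambda>0$.

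The frequencies $\bar\pi_k$ are observable, whereas $c_k$ and $\pi_k$ are unknown. With known priors, independence between the coins is not needed. With unknown priors it cannot simply be dropped (Appendix A.3).

## 3 Methodology

We first rewrite the risk for an arbitrary candidate prior. We then construct two prior estimators, analyze the resulting learner, and return to the corrected OVR risk.

### 3.1 Risk Rewrite

For a candidate $p\in[0,1]^q$, define
$$W_k=\frac{\bar y_k}{\bar\pi_k},\qquad Z_k(p)=1-(1-p_k)W_k,\qquad A_p(h)=\mathbb E[Z_h(p)].$$
Write $e_k=\mathbb I(y=k)$ and $t_k=(p_k-\pi_k)/(1-\pi_k)$. Since $\mathbb E[W_k\mid x,y]=(1-e_k)/(1-\pi_k)$, we have
$$z_k:=\mathbb E[Z_k(p)\mid x,y]=e_k+t_k(1-e_k).\tag{1}$$
Hence $A_\pi(h)=A(h)$, which is the 0-1 form of the rewrite of Wang et al. (2024). Also $A_p(k)=p_k$.

For $j\ne k$, independence of the coins gives
$$\mathbb E[Z_j(p)Z_k(p)\mid x,y]=z_jz_k=t_ke_j+t_je_k+t_jt_k(1-e_j-e_k).\tag{2}$$
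This vanishes at $p=\pi$, because no example has two true labels. Both estimators rest on this fact.

### 3.2 Class-Prior Estimation

Let $G$ be the observable matrix with zero diagonal and entries
$$G_{jk}=1-\mathbb E[W_jW_k]=\frac{\pi_j\pi_k}{(1-\pi_j)(1-\pi_k)}\qquad(j\ne k).$$
Direct summation gives $G(\mathbf 1-\pi)=\pi$. Therefore
$$r(p):=p-G(\mathbf 1-p)=(I+G)(p-\pi).\tag{3}$$

**Theorem 2 (Identifiability).** Under Assumption 1, the law of $(x,\bar y)$ determines the law of $(x,y)$ and all $c_k$ if $S>0$ or if $y$ is not independent of $x$. In the remaining case it does not, provided that $c_1,c_2<1$.

The proof is in Appendix B.

Given a sample, let $\widehat{\mathbb E}$ be the sample mean and let $\widehat W_k=\bar y_k/\widehat{\mathbb E}\bar y_k$. A hat on any other observable quantity means that $(\mathbb E,W)$ is replaced by $(\widehat{\mathbb E},\widehat W)$. If a denominator vanishes or a feasible set is empty, the output is arbitrary.

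**Theorem 3.** Let $\widetilde\pi$ solve the linear program $\min_{p\in\Sigma}\|\widehat r(p)\|_\infty$. There is an absolute constant $C$ such that, under Assumption 1 with $S>0$, with probability at least $1-\delta$,
$$\|\widetilde\pi-\pi\|_\infty\le\frac{C}{S\lambda}\sqrt{\frac{q\ln(q/\delta)}{n}}.$$

The proof is in Appendix C. This estimator never looks at the features. It works even when all class-conditional distributions coincide, where irreducibility fails completely.

### 3.3 Testing Priors with Classifiers

Eq. (2) holds for every $x$, so a classifier may choose the index $j$. Define
$$M_k(h;p)=\mathbb E[\mathbb I(h\ne k)Z_h(p)Z_k(p)],$$
$$V_k(h;p)=\mathbb E[\mathbb I(h\ne k)(1-p_h)(1-p_k)W_hW_k].$$
The moment $M_k$ vanishes at $p=\pi$, and $V_k$ controls its sampling variance.

For a sample of size $m$, a logarithmic factor $L$ and a large absolute constant $C_0$, put
$$\tau=\frac{C_0}{\lambda}\sqrt{\frac Lm},\qquad \omega=\sqrt q\,\tau+q\tau^2,\qquad w_k(h;p)=\tau\sqrt{V_k(h;p)+\lambda+\tau^2}.$$
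For a set $\mathcal G$ of classifiers, the candidates that pass all tests form the set
$$\mathcal C(\mathcal G)=\Big\{p\in\Sigma:\ \|\widehat r(p)\|_\infty\le\omega,\ \ |\widehat M_k(h;p)|\le\widehat w_k(h;p)\ \text{ for all }k\in\mathcal Y,\ h\in\mathcal G\Big\}.$$

The moments are quadratic in $p$, so a distant candidate may pass. We resolve this with the score
$$\Phi(p,h)=\min_k\frac{A_p(h)-p_k}{w_k(h;p)}.$$
It measures how clearly $h$ would beat every constant rule if $p$ were the true prior. The key step of the analysis (Lemma 14) shows that a passing candidate is close to $\pi$ if both it and $\pi$ admit a high score.

**Algorithm 1.** *Input:* $n=2m$ examples, $\mathcal H$, $\lambda$ and $\delta$. Set $L=\ln(q^5n^2/\delta)$ and split the data into halves. For $v\in[0,1]^q$, let $h_v$ maximize $\widehat A_v$ over $\mathcal H$ on the first half.

1. On the first half, choose any $p^0\in\mathcal C(\mathcal Y)$.
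2. List all vectors $v$ obtained from $p^0$ by overwriting two coordinates with values in $\{0,1/m,\dots,1\}$.
3. Let $\mathcal G$ consist of the constants, the listed $h_v$, and all $h_v^{a,b}$ with $a\ne b$. Here $h^{a,b}$ predicts $a$ where $h$ does, and $b$ elsewhere.
4. On the second half, choose $(\widehat\pi,h')$ maximizing $\widehat\Phi$ over $\mathcal C(\mathcal G)\times\mathcal G$.

*Output:* $\widehat\pi$ and $\widehat h=h_{\widehat\pi}$.

The algorithm is not told $S$, $\Delta$ or the target error.

### 3.4 Theoretical Analysis

**Estimation error bound.** With division by zero read as $+\infty$, define
$$K(S,\Delta)=\min\Big\{\frac q{S^2},\ \ \frac1{\Delta^2},\ \ \frac{\lambda}{\Delta^2}+\frac{q^{1/3}}{\Delta^{4/3}}\Big\}.$$
This function is at least 1 and is non-increasing in both arguments.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. Put $K=K(S,\Delta)$ if $\varepsilon\le\Delta$, and $K=K(S,0)$ otherwise. If
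$$n\ge C\left(\frac{\ln|\mathcal H|}{\lambda\varepsilon^2}+\frac{K\ln(qn/\delta)}{\lambda^2\varepsilon^2}\right),\tag{4}$$
then, with probability at least $1-\delta$, Algorithm 1 satisfies $\mathcal E(\widehat h)\le\varepsilon$ and $\|\widehat\pi-\pi\|_\infty\le\varepsilon$.

The proof is in Appendix D.

**Remark 5.** The theorem is agnostic: $\mathcal H$ need not contain the Bayes classifier, and the classes may overlap arbitrarily. The range $\varepsilon\le\Delta$ is exactly the range in which the guarantee makes $\widehat h$ at least as accurate as the majority rule.

**Minimax lower bound.** Each term in Eq. (4), and each branch of $K$, is necessary.

**Theorem 6.** Let $q\ge3$, $|\mathcal X|=d\ge3$ and $\mathcal H=\{1,2\}^{\mathcal X}$. Let
$$\tfrac1{8q}\le\lambda\le\tfrac18,\qquad 0\le s\le\tfrac18,\qquad 0<\delta\le\tfrac18,\qquad 0<\varepsilon\le\tfrac1{100},\qquad \Delta_0\in\{0\}\cup\big[\varepsilon,\tfrac1{100}\big].$$
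Suppose a possibly randomized and improper learner attains $\mathcal E\le\varepsilon$ with probability at least $1-\delta$ in every model satisfying Assumption 1, $S\ge s$ and $\Delta\ge\Delta_0$. Then, for an absolute constant $C$,
$$n\ge\frac1C\left(\frac{\ln|\mathcal H|}{\lambda\varepsilon^2}+\frac{K(s,\Delta_0)\ln(1/\delta)}{\lambda^2\varepsilon^2}\right).$$

The proof is in Appendix E.

**Remark 7.** With known priors, $\mathcal O(\ln(q|\mathcal H|/\delta)/(\lambda\varepsilon^2))$ examples suffice (Lemma 12). The second term is therefore the price of unknown priors. It is additive and does not grow with $|\mathcal H|$.

For example, take $\lambda\asymp1/q$, corresponding to about one complementary label per example. Up to logarithms, the sample complexity is $(q\ln|\mathcal H|+q^2)/\varepsilon^2$ when $\Delta$ is bounded below by a constant. It is $(q\ln|\mathcal H|+q^3)/\varepsilon^2$ when only $S$ is.

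### 3.5 Risk-Correction Approach

We now return to the setting of Theorems 7 and 10 of Wang et al. (2024). For $f=(f_1,\dots,f_q)\in\mathcal F^q$, the OVR risk is
$$R(f)=\mathbb E\Big[\ell(f_y(x))+\sum_{k\ne y}\ell(-f_k(x))\Big].$$
Assume that $\ell$ is $L_\ell$-Lipschitz and that $0\le\ell(\pm f_k(x))\le C_\ell$ on $\mathcal F$. Let $g$ be $L_g$-Lipschitz with $g(z)=z$ for $z\ge0$. The identity, ReLU and the absolute value all qualify (Kiryo et al., 2017; Lu et al., 2020).

Let $\widehat{\mathbb E}_k$ average over the $n_k^{\rm N}$ examples with $\bar y_k=1$. With priors $p$ and empirical label frequencies, the SCARCE objective is
$$\widetilde R_p(f)=\sum_k\Big[g\big(\widehat{\mathbb E}\ell(f_k)-(1-p_k)\widehat{\mathbb E}_k\ell(f_k)\big)+(1-p_k)\widehat{\mathbb E}_k\ell(-f_k)\Big].$$
Let $\mathfrak R_k$ be the Rademacher complexity of $\mathcal F$ for $n_k^{\rm N}$ draws of $x$ given $\bar y_k=1$, and set
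$$E_k=2L_\ell\mathfrak R_k+C_\ell\sqrt{\frac{\ln(6q/\delta)}{2n_k^{\rm N}}}.$$
Define $E_0$ in the same way for $n$ draws from the marginal of $x$.

**Theorem 8.** Under these assumptions, with probability at least $1-\delta$, every $p\in\Sigma$ and every minimizer $\widetilde f$ of $\widetilde R_p$ satisfy
$$R(\widetilde f)-\inf_{f\in\mathcal F^q}R(f)\le2L_g\sum_{k=1}^q(E_0+2E_k)+4L_gC_\ell\|p-\pi\|_1.$$

The proof is in Appendix F.

**Remark 9.** Either $\widetilde\pi$ or $\widehat\pi$ may be substituted for $p$, using the same data. Suppose the Rademacher complexities decay as the inverse square root of the sample size, as Wang et al. (2024) assume. Then $p=\widetilde\pi$ gives error $\mathcal O_p(n^{-1/2})$ in every fixed model with $S>0$. This is their order in $n$, now without known priors. We also avoid their lower bound $\beta$ on the positive partial risks, and we do not treat the duplicated binary datasets as mutually independent.

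## 4 Conclusion

Under the SCAR generation process, complementary labels determine the class priors except in one degenerate case. We turned this into estimation error bounds that need neither given priors nor irreducibility. For labeling rates of order at least $1/q$, we determined the price of unknown priors up to a logarithmic factor.

## A Discussions

### A.1 Related Work on Prior Estimation

Off its diagonal, $G$ agrees with a rank-one matrix. The idea of reading latent parameters from such a covariance comes from unsupervised ensemble learning (Parisi et al., 2014; Jaffe et al., 2015). Hirose et al. (2026) replace irreducibility by conditional independence given the label, and they analyze moment estimators asymptotically. In our setting the annotation process supplies the independence, so the features are unrestricted. Katz-Samuels et al. (2019) treat partial labels with unknown mixing proportions under joint irreducibility. The first term of Eq. (4) is the multi-class counterpart of the slow rate of Coudray et al. (2023).

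### A.2 Infinite Classes

For a class of Natarajan dimension $d_{\rm N}$, Theorem 4 holds with $d_{\rm N}\ln(nq)$ in place of $\ln|\mathcal H|$, under the usual measurability conditions.

To see this, draw $n$ further instances and keep one classifier for each labeling of them. Natarajan's lemma leaves at most $(nq^2)^{d_{\rm N}}$ classifiers (Shalev-Shwartz and Ben-David, 2014). Fix $h$ within $\varepsilon/4$ of the best accuracy. By the realizable VC bound, with probability $1-\delta/2$ its representative disagrees with it on mass $\mathcal O((d_{\rm N}\ln(nq)+\ln(2/\delta))/n)\le\varepsilon/4$.

Now apply Theorem 4 to the subclass with $(\varepsilon/2,\delta/2)$. If $\varepsilon\le\Delta$, the subclass has advantage at least $\Delta/2$, and $K(S,\Delta/2)\le4K(S,\Delta)$.

### A.3 The Role of Independence

Let $x$ be uniform on $\{x_0,x_1\}$, let $q=3$, and write $\eta_k=\mathbb P(y=k\mid x)$. For $\theta=\pm1/10$, set $\eta_3(x_0)=0$, $\eta_3(x_1)=3/4$, and
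$$1-\eta_1=\tfrac12(1-\theta)(1+\eta_3),\qquad1-\eta_2=\tfrac12(1+\theta)(1+\eta_3).$$
Use *mutually exclusive* coins, independent of $(x,y)$, with probabilities $\frac1{4(1-\theta)}$, $\frac1{4(1+\theta)}$ and $\frac14$.

Each class is still selected completely at random, and $S,\Delta>0.24$. The observed law is determined by the products $c_k(1-\eta_k)$, which do not depend on $\theta$. The Bayes label at $x_0$ does. Hence, in one of the two models, any learner has excess error at least $1/20$ with probability at least $1/2$.

### A.4 Limitations

We do not claim optimality for $\lambda\ll1/q$, for $0<\Delta<\varepsilon$, or for the surrogate bound in Theorem 8. The lower bound is a worst-case statement over classes of a given size. Algorithm 1 uses empirical risk minimization and non-convex searches, so its guarantee is statistical. The estimator $\widetilde\pi$ is computable in polynomial time.

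## B Proof of Theorem 2

We begin with the stability of Eq. (3).

**Lemma 10.** For every $p$, we have $S\|p-\pi\|_\infty\le\|r(p)\|_\infty$. Moreover, $|p_k-\pi_k|\le3\|r(p)\|_\infty$ for all $k\ge3$.

*Proof.* The $k$-th row sum of the non-negative matrix $G$ is
$$\gamma_k=\sum_{j\ne k}\frac{\pi_j}{1-\pi_k}\cdot\frac{\pi_k}{1-\pi_j}.$$
This is a convex combination of the numbers
$$\frac{\pi_k}{1-\pi_j}=1-\frac{1-\pi_j-\pi_k}{1-\pi_j}.$$
Hence $\gamma_k\le1-S$ and $\gamma_k\le\pi_k/(1-\pi_1)$.

Put $D=p-\pi$ and $a=\|r(p)\|_\infty$. From $D=r(p)-GD$ we get $\|D\|_\infty\le a+(1-S)\|D\|_\infty$, which is the first claim.

Let $B=\max_{k\ge2}|D_k|$. Since $G_{11}=0$, we have $|D_1|\le a+B$. Therefore
$$|D_k|\le a+\frac{\pi_k}{\pi_2+S}(a+B)\qquad(k\ge2).$$
Maximizing over $k\ge2$ gives $S(a+B)/(\pi_2+S)\le2a$. For $k\ge3$ we have $\pi_k\le S$, so $|D_k|\le3a$. ∎

*Proof of Theorem 2.* It suffices to identify $\pi$, because $c_k=\bar\pi_k/(1-\pi_k)$ and $\mathbb P(y=k\mid x)=\mathbb E[Z_k(\pi)\mid x]$. Suppose a second model with priors $p$ has the same observed law. Then $r(p)=0$. If $S>0$, Lemma 10 gives $p=\pi$.

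If $S=0$, the lemma gives $p_k=0$ for $k\ge3$. Eq. (2) in the second model gives $\mathbb E[Z_1(p)Z_2(p)\mid x]=0$. In the first model this reads
$$t_2\,\mathbb P(y=1\mid x)+t_1\,\mathbb P(y=2\mid x)=0.$$
If $p\ne\pi$, then $t_1$ and $t_2$ have opposite signs. This forces $\mathbb P(y=1\mid x)$ to be constant, so $y$ is independent of $x$.

Conversely, suppose that $S=0$, $y$ is independent of $x$, and $c_1,c_2<1$. The pair $(\bar y_1,\bar y_2)$ never equals $(1,1)$, so its law is determined by $\bar\pi_1$ and $\bar\pi_2$. It is also independent of $x$ and of the other coordinates. Perturb $(\pi_1,\pi_2)$ slightly, and adjust $c_1,c_2$ to preserve $\bar\pi_1,\bar\pi_2$. The observed law is unchanged. ∎

## C Proof of Theorem 3

Throughout the proofs, $\lesssim$ hides absolute constants that do not depend on $C_0$. We use Bernstein's inequality in the following form. If $|U|\le B$, then with probability at least $1-2e^{-u}$,
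$$|\widehat{\mathbb E}U-\mathbb EU|\lesssim\sqrt{u\,\mathbb E[U^2]/m}+Bu/m.$$

**Lemma 11.** Fix a finite set $\mathcal G$ of classifiers containing the constants. Let $L\ge\ln(q|\mathcal G|/\delta)$ and $\tau\le1$. If $C_0$ is large enough, then with probability at least $1-\delta/4$ the following hold for all $p\in\Sigma$, $h\in\mathcal G$ and $k\in\mathcal Y$.

(a) The empirical versions of $A_p(h)$, $V_k(h;p)$ and $M_k(h;p)$ each have error at most $w_k(h;p)/2$.

(b) $\|\widehat r(p)-r(p)\|_\infty\le\omega$.

(c) $w_k/\sqrt2\le\widehat w_k\le\sqrt{3/2}\,w_k$, and $\pi\in\mathcal C(\mathcal G)$. Every $p\in\mathcal C(\mathcal G)$ satisfies $\|r(p)\|_\infty\le2\omega$ and $|M_k(h;p)|\le2w_k(h;p)$.

*Proof.* Put $\tau_0=\tau/C_0$ and $\xi=\sqrt\lambda\,\tau_0\le\tau_0$. We apply Bernstein's inequality to $\mathcal O(q^2|\mathcal G|)$ variables. Taking $u$ to be a large constant multiple of $L$ makes the total failure probability at most $\delta/4$.

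(a) Since $\pi_j\le1/2$ for $j\ge2$,
$$W_h\le W_1+2(1-\pi_h)W_h.\tag{5}$$
Thus $\mathbb EW_h\le3$. Write $I_k=\mathbb I(h\ne k)$. Conditioning on $(x,y)$ bounds $\mathbb E[I_kW_hW_k]$ by $2\mathbb EW_h$ if $k\ge2$, and by $2\mathbb EW_1$ if $k=1$. Hence $V_k(h;p)\le6$.

The variables $W_k$, $I_k$, $I_kW_k$ and $I_iI_kW_h$ lie in $[0,1/\lambda]$ and have mean at most 3. Their deviations are therefore $\lesssim\xi$. The variable $U=I_iI_kW_hW_k$ lies in $[0,\lambda^{-2}]$, so its deviation is $\lesssim\tau_0\sqrt{\mathbb EU}+\tau_0^2$.

Now use $1-p_h=\sum_ip_iI_i$ and the concavity of the square root. Uniformly over $p\in\Sigma$, the variable defining $V_k(h;p)$ has deviation $\lesssim\tau_0\sqrt{V_k(h;p)}+\tau_0^2$. The variables $(1-p_h)W_h$ and $I_k(1-p_h)W_h$ have deviations $\lesssim\xi$.

We have $\widehat W_k=\alpha_kW_k$ with $\alpha_k=1/\widehat{\mathbb E}W_k$. For large $C_0$, this is well defined and $|\alpha_k-1|\lesssim\xi$. The variables above are non-negative and have sample means $\lesssim1$. Replacing $W$ by $\widehat W$ therefore changes each sample mean by $\lesssim\xi$.

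Expanding $I_kZ_hZ_k$ into its four terms, we find that all three errors in (a) are
$$\lesssim\xi+\tau_0\sqrt{V_k}+\tau_0^2\lesssim w_k/C_0.$$
This proves (a) for large $C_0$.

(b) Put $X_j=W_j-1$ and $G'_{jk}=-\widehat{\mathbb E}[X_jX_k]$ for $j\ne k$. Then $\mathbb EG'_{jk}=G_{jk}$. The preceding bounds with constant $h$ give $|G'_{jk}-G_{jk}|\lesssim\tau_0$. Since
$$\widehat G_{jk}=\alpha_j\alpha_k\big(G'_{jk}+\widehat{\mathbb E}X_j\,\widehat{\mathbb E}X_k\big),$$
we obtain
$$|\widehat G_{jk}-G'_{jk}|\lesssim\xi G_{jk}+\tau_0^2.\tag{6}$$

To control row sums, let $Q_k=\sum_{j\notin\{1,k\}}X_j$. Given $y$, its summands are independent of each other and of $X_k$, and each has variance at most $2/\lambda$. The conditional mean of $X_j$ is $-1$ if $y=j$, and $\pi_j/(1-\pi_j)\le2\pi_j$ otherwise. Hence $\mathbb E[Q_k^2\mid y]\le2q/\lambda+4$.

Since $\mathbb EX_k^2\le1/\lambda$, we have $\mathbb E[X_k^2Q_k^2]\lesssim q/\lambda^2$. Also $|X_kQ_k|\le q/\lambda^2$. The deviation of $X_kQ_k$ is therefore $\lesssim\sqrt q\,\tau_0+q\tau_0^2$.

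Add the omitted entry $j=1$ when $k\ne1$, and sum Eq. (6) using $\gamma_k\le1$. This gives
$$\|(\widehat G-G)\mathbf 1\|_\infty\lesssim\sqrt q\,\tau_0+q\tau_0^2.$$
The entrywise bounds give $\|(\widehat G-G)p\|_\infty\lesssim\tau_0$ on $\Sigma$. Together these prove (b).

(c) Put $v=V_k+\lambda+\tau^2$. Then $w_k=\tau\sqrt v\le v$, so (a) gives $v/2\le\widehat v\le3v/2$. This compares $\widehat w_k$ with $w_k$. The remaining claims follow from (a), (b), $M_k(h;\pi)=0$ and $r(\pi)=0$. ∎

*Proof of Theorem 3.* Take $m=n$, $\mathcal G=\mathcal Y$ and $L=\ln(q^2/\delta)$. If $\sqrt q\,\tau>1$, the claim is trivial for large $C$. Otherwise, Lemma 11 gives
$$\|r(\widetilde\pi)\|_\infty\le\|\widehat r(\pi)\|_\infty+\omega\le2\omega\le4\sqrt q\,\tau.$$
Lemma 10 completes the proof. ∎

## D Proof of Theorem 4

The first lemma converts prior error into classification error.

**Lemma 12.** Suppose $\zeta:=C_0\sqrt{\ln(q|\mathcal H|/\delta)/(m\lambda)}\le1$. With probability at least $1-\delta/4$, every $v\in[0,1]^q$ satisfies
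$$\mathcal E(h_v)\le2\zeta+10\|v-\pi\|_\infty.$$

*Proof.* The variables $W_k$ and $(1-\pi_h)W_h$ lie in $[0,1/\lambda]$ and have mean at most 1. By Bernstein's inequality, their deviations are simultaneously $\lesssim\zeta/C_0$. Replacing $W$ by $\widehat W$ as in Lemma 11 gives $|\widehat A_\pi(h)-A(h)|\le\zeta$ on $\mathcal H$.

Eq. (5) also holds for $\widehat W$, so $\widehat{\mathbb E}\widehat W_h\le1+2(1+\zeta)\le5$. Thus $|\widehat A_v(h)-A(h)|\le\zeta+5\|v-\pi\|_\infty$ on $\mathcal H$. A maximizer of $\widehat A_v$ loses at most twice this amount. ∎

The next lemma explains why Algorithm 1 searches over only two coordinates.

**Lemma 13.** Let $\tau\le1$ and $p\in\Sigma$. Suppose $|M_k(j;p)|\le2w_k(j;p)$ for all $j\ne k$. Then $t_jt_k\le4\tau$ for all $j\ne k$. In particular, $|p_k-\pi_k|\le2\sqrt\tau$ for all but at most two $k$.

*Proof.* By Eq. (2),
$$M_k(j;p)=t_jt_k+t_k(1-t_j)\pi_j+t_j(1-t_k)\pi_k.$$
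If $t_j,t_k>0$, this is at least $t_jt_k$, because $t_j,t_k\le1$.

If $t_j,t_k<0$, then $p_j=t_j+(1-t_j)\pi_j\ge0$ gives $(1-t_j)\pi_j\ge|t_j|$, and likewise for $k$. Hence $M_k(j;p)\le-t_jt_k$.

In all cases, $t_jt_k\le|M_k(j;p)|$. Since $V_k(j;p)\le1-G_{jk}\le1$, we have $2w_k(j;p)\le4\tau$.

It follows that at most one $t_k$ exceeds $2\sqrt\tau$, and at most one is below $-2\sqrt\tau$. Finally, $|p_k-\pi_k|\le|t_k|$. ∎

The third lemma excludes distant solutions of the moment equations.

**Lemma 14.** Let $\tau\le1$, $p\in\Sigma$ and $\phi\ge8$. Suppose $\Phi(\pi,h)\ge\phi$ and $\Phi(p,h')\ge\phi$. Suppose also that $|M_k(\cdot\,;p)|\le2w_k(\cdot\,;p)$ holds for every $k$ at $h$, at $h'$ and at all constants. Then $\|p-\pi\|_\infty\le8/\phi$.

*Proof.* Put $\rho_k=1-t_k\ge0$. It suffices to bound $\|t\|_\infty$.

*Case 1: $\rho_{\min}\rho_{\max}\le1$.* Choose $k$ with $\rho_k=\rho_{\min}$, so that $t_k\ge0$. For $j\ne k$, checking the cases $y=k$ and $y\ne k$ gives
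$$z_jz_k=t_k(z_j-z_k)+t_k^2(1-e_k)+(1-\rho_j\rho_k)e_k\ \ge\ t_k(z_j-z_k).$$
Set $j=h'(x)$ and integrate over $\{h'\ne k\}$:
$$2w_k(h';p)\ge M_k(h';p)\ge t_k\big(A_p(h')-p_k\big)\ge t_k\phi\,w_k(h';p).$$
Thus $\rho_{\min}\ge1-2/\phi$, and $\rho_{\max}\le1/\rho_{\min}\le1+4/\phi$.

*Case 2: $\rho_{\min}\rho_{\max}>1$.* Choose $k$ with $\rho_k=\rho_{\max}=1+T$, where $T>0$. Every $\rho_j$ lies in $[1/(1+T),1+T]$, so $\|t\|_\infty=T$. Eq. (2) and Lemma 13 give, for $j\ne k$,
$$-z_jz_k\ge T(e_j-e_k)-4\tau(1-e_j-e_k).$$
Write $w=w_k(h;\pi)$ and
$$V=V_k(h;\pi)=\mathbb P(h\ne k,\ y\notin\{h,k\}).\tag{7}$$
Since $V\le1$, we have $\tau V\le w$. Setting $j=h(x)$ and integrating over $\{h\ne k\}$ gives
$$-M_k(h;p)\ge T(A(h)-\pi_k)-4\tau V\ge(T\phi-4)w.$$
On the other hand,
$$V_k(h;p)=\mathbb E[\mathbb I(h\ne k)\rho_h\rho_k(1-e_h-e_k)]\le(1+T)^2V.$$
Hence $|M_k(h;p)|\le2(1+T)w$. Combining the two bounds yields $T\le6/(\phi-2)\le8/\phi$. ∎

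*Proof of Theorem 4.* Let $\kappa=10^{-4}$. For large $C$, Eq. (4) and $K\ge1$ imply
$$\max\{\zeta,\ \tau\sqrt K,\ 1/m\}\le\kappa\varepsilon.\tag{8}$$
The set $\mathcal G$ depends only on the first half of the data and has at most $q^4n^2$ members. Apply Lemma 12 to the first half. Apply Lemma 11 to the first half with the constants, and conditionally to the second half with $\mathcal G$. All conclusions hold together with probability at least $1-\delta$.

On this event we show that
$$\|\widehat\pi-\pi\|_\infty\le448\,\tau\sqrt K.\tag{9}$$
The theorem then follows from Lemma 12 and Eq. (8).

If $K=q/S^2$, then $\sqrt q\,\tau\le1$. Lemmas 10 and 11 give $\|\widehat\pi-\pi\|_\infty\le2\omega/S\le4\tau\sqrt K$, as required.

Otherwise $\varepsilon\le\Delta$ and $K=\sigma/\Delta^2<q/S^2$, where
$$\sigma=\min\{1,\lambda+(q\Delta^2)^{1/3}\}.$$
We have $\lambda\le\sigma$ and $\tau^2\le\Delta^2\le\sigma$. We also have $S\le\sigma$. This is clear if $\sigma=1$, and otherwise $S^2<q\Delta^2/\sigma\le\sigma^2$.

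*Step 1: the list contains a good classifier.* Since $\sigma\ge\min\{1,q\Delta^2\}$, we have $K\ge\min\{\Delta^{-2},q\}$. By Eq. (8), either $\tau\le\kappa\Delta^2$ or $\sqrt q\,\tau\le\kappa\Delta$.

In the first case, Lemma 13 shows that all but two coordinates of $p^0$ have error at most $\Delta/50$. In the second case, Lemma 10 bounds all but two errors by $6\omega\le12\kappa\Delta$.

In either case, some listed $v$ satisfies $\|v-\pi\|_\infty\le\Delta/50$. Lemma 12 then gives $A(h_v)\ge\pi_1+\Delta/2$.

*Step 2: it can be chosen to predict small classes rarely.* Let $\mu=\mathbb P(h_v\notin\{1,2\})$. If $\mu\le3S$, set $h=h_v$.

Otherwise, consider $h_v^{1,2}$ and $h_v^{2,1}$. Both agree with $h_v$ outside the event $\{h_v\notin\{1,2\}\}$. This event contributes at most $S$ to the accuracy of $h_v$. It contributes at least $\mu-S>2S$ to the sum of their accuracies. One of them is therefore at least as accurate as $h_v$; call it $h$.

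In both cases $h\in\mathcal G$, $A(h)\ge\pi_1+\Delta/2$ and $\mathbb P(h\notin\{1,2\})\le3S$.

*Step 3: its score is high.* If $k\le2$ or $S\ge1/4$, Eq. (7) gives $V_k(h;\pi)\le4S$. Hence
$$\frac{A(h)-\pi_k}{w_k(h;\pi)}\ge\frac{\Delta}{2\tau\sqrt{6\sigma}}\ge\frac1{5\tau\sqrt K}.$$
If $k\ge3$ and $S<1/4$, then $A(h)-\pi_k\ge3/8-1/4$ and $w_k(h;\pi)\le\sqrt3\,\tau$. The ratio is then at least $1/(14\tau)$. Consequently,
$$\Phi(\pi,h)\ge\phi:=\frac1{14\tau\sqrt K}\ge32.$$

*Step 4: the selected prior is accurate.* Lemma 11 gives
$$\widehat\Phi(\pi,h)\ge\frac{\phi-1/2}{\sqrt{3/2}}\ge\frac\phi2.$$
Since $\pi\in\mathcal C(\mathcal G)$, the selected pair satisfies $\widehat\Phi(\widehat\pi,h')\ge\phi/2$. Applying Lemma 11 again gives
$$\Phi(\widehat\pi,h')\ge\frac{\phi}{2\sqrt2}-\frac12\ge\frac\phi4.$$
Lemma 14, applied with $\phi/4$, yields $\|\widehat\pi-\pi\|_\infty\le32/\phi$. This is Eq. (9). ∎

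## E Proof of Theorem 6

For two laws with densities $f$ and $f'$, write $H^2=\int(\sqrt f-\sqrt{f'})^2$. We use the following standard facts (Tsybakov, 2009, Chapter 2).

- $H^2\le\int(f-f')^2/(f+f')\le2\,\mathrm{TV}$, where TV is the total variation distance.
- The total variation distance between the $n$-fold products is at most $\sqrt{nH^2}$.
- The two error probabilities of any test based on $n$ draws sum to at least $\frac12(1-H^2/2)^{2n}$.

It suffices to prove the two terms separately. Put $c=4\lambda\in[1/(2q),1/2]$. In all models below, classes 1 and 2 are the two largest, in either order. Their posteriors are $\eta_1$ and $\eta_2$. The other $q-2$ classes share the remaining posterior mass $\eta_0$ equally. The Bayes classifier always lies in $\mathcal H$.

### E.1 The Prior Term

**Construction.** Let $\sigma=\min\{1/8,(q\Delta_0^2)^{1/3}\}$, and set
$$(S,\beta)=\begin{cases}(s,0)&\text{if }\lambda\ge\sigma,\\(\max\{s,\sigma\},1)&\text{if }\lambda<\sigma.\end{cases}$$
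Give three points $x_0,x_+,x_-$ the masses $1/2,1/4,1/4$. Put $a(x_0)=0$ and $a(x_\pm)=\pm9\Delta_0$. For $\theta=\pm4\varepsilon$, define a model by
$$\eta_0=S+\beta\theta a,\qquad\eta_1-\eta_2=a+\theta(1+S),$$
$$c_1=\frac c{1-\theta},\qquad c_2=\frac c{1+\theta},\qquad c_k=c\quad(k\ge3).$$

If $\beta=1$, then $|\theta a|\le36\Delta_0^2\le\sigma$. Thus in both cases $0\le\eta_0\le0.13$ and $\eta_1,\eta_2\in[1/3,2/3]$. Also $c_1,c_2\in[0.96c,1.05c]$. The models are therefore valid, and every $\bar\pi_k$ is at least $\lambda$.

Since $\mathbb Ea=0$, the mass outside classes 1 and 2 is $S\ge s$. When $\Delta_0>0$, the advantage is
$$\min\{\mathbb E(\eta_1-\eta_2)_+,\ \mathbb E(\eta_2-\eta_1)_+\}\ge\tfrac14(9\Delta_0-4.5\varepsilon)\ge\Delta_0.$$

The two models have different Bayes labels at $x_0$, and any non-Bayes prediction there costs at least $2\varepsilon$. A successful learner thus tests the sign of $\theta$ with both errors at most $\delta$.

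**Hellinger distance.** Fix $x$, and let $\partial$ denote the difference of a quantity between the two models. Let $Q$ be the product $\mathrm{Bernoulli}(c)$ law on $(\bar y_3,\dots,\bar y_q)$. Define
$$\Lambda=\frac1{q-2}\sum_{k\ge3}\frac{1-\bar y_k}{1-c}.$$
Under $Q$, it has mean 1 and variance $c/((1-c)(q-2))\le6c/q$.

Let $F(z)$ be the probability that $(\bar y_1,\bar y_2)=z$ given $x$. Let $B(z)$ be the probability that $(b_1,b_2)=z$. With respect to counting measure times $Q$, the conditional density of $\bar y$ is
$$f(z,\cdot)=F(z)+\eta_0B(z)(\Lambda-1).$$

For $z=(1,1)$, this equals $c_1c_2\eta_0\Lambda$. The product $c_1c_2=c^2/(1-\theta^2)$ is the same in both models. This cell therefore contributes nothing to $H^2$ if $\beta=0$. If $\beta=1$, it contributes at most
$$c_1c_2\frac{(\partial\eta_0)^2}{2S}\lesssim\frac{c^2\varepsilon^2\Delta_0^2}{S}.\tag{10}$$

For the other cells, we compute the two marginal probabilities:
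$$c_1(1-\eta_1)=\frac c2\Big(1+S-a\frac{1-\beta\theta}{1-\theta}\Big),\qquad c_2(1-\eta_2)=\frac c2\Big(1+S+a\frac{1+\beta\theta}{1+\theta}\Big).$$
Together with $F(1,1)=c_1c_2\eta_0$, they determine $F$. Hence
$$|\partial F(z)|\lesssim\big((1-\beta)c+c^2\big)\varepsilon\Delta_0.$$

Put $\nu_z=c$ for $z\in\{(1,0),(0,1)\}$, and $\nu_{(0,0)}=1$. The contributions of $y\in\{1,2\}$ alone show that $f(z,\cdot)\gtrsim\nu_z$. Moreover, $B(z)\lesssim\nu_z$ and $|\partial B(z)|\lesssim c\varepsilon$, so
$$|\partial(\eta_0B(z))|\lesssim Sc\varepsilon+\nu_z\varepsilon\Delta_0.$$
Each of these three cells therefore contributes
$$\lesssim\frac{(\partial F(z))^2+(c/q)\big(\partial(\eta_0B(z))\big)^2}{\nu_z}\lesssim c^2\varepsilon^2\Big(\frac{(1-\beta)\Delta_0^2}{c}+\Delta_0^2+\frac{S^2}q\Big),\tag{11}$$
where the last step uses $1/q\le2c$.

If $\beta=1$, then $\sigma^3\le q\Delta_0^2$ gives $S^2/q\le s^2/q+\Delta_0^2/\sigma$. Summing Eqs. (10) and (11) and averaging over $x$, we obtain in both cases
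$$H^2\lesssim\lambda^2\varepsilon^2\Big(\frac{s^2}q+\frac{\Delta_0^2}{\max\{\lambda,\sigma\}}\Big)\lesssim\frac{\lambda^2\varepsilon^2}{K(s,\Delta_0)}.$$
The second inequality uses $\min\{1,\lambda+(q\Delta_0^2)^{1/3}\}\le8\max\{\lambda,\sigma\}$.

**Testing.** The two label laws differ by less than $0.06$ in total variation. The laws of $b_1$ and of $b_2$ each differ by less than $0.05$. Hence $H^2\le1$, and so $1-H^2/2\ge e^{-H^2}$. The testing bound gives $2\delta\ge\frac12e^{-2nH^2}$. Therefore
$$2nH^2\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta.$$
This proves the second term. When $s=\Delta_0=0$, we have $H=0$ and no finite sample suffices.

### E.2 The Complexity Term

We use Assouad's argument. Set all $c_k=c$ and $\eta_0=1/8$. Give two points mass $1/4$ each, with $\eta_1-\eta_2=1/2$ at one and $-1/2$ at the other. Spread the remaining mass evenly over the other $d-2$ points. At the $i$-th of them, set $\eta_1-\eta_2=8\varepsilon\chi_i$, where the $\chi_i$ are independent uniform signs. Every such model has $S=1/8$, $\Delta\ge1/8$ and $\bar\pi_k\ge\lambda$.

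An observation is a function of $x$, the coins, and a censored label that merges classes 1 and 2 when $b_1=b_2=0$. The label is uncensored with probability at most $2c$. By data processing, two models differing in one sign satisfy $H^2\lesssim c\varepsilon^2/d$.

Suppose $n\le d/(C\lambda\varepsilon^2)$ with $C$ large. Then their sample laws are within total variation distance $1/4$. Each of the $d-2$ points thus receives a non-Bayes label with probability at least $3/8$, averaged over the signs.

The fraction of such points lies in $[0,1]$ and has mean at least $3/8$. It therefore exceeds $1/4$ with probability at least $1/6>\delta$. The estimation error is at least $4\varepsilon$ times this fraction, so the learner fails for some sign vector. Since $\ln|\mathcal H|=d\ln2$, the first term follows. ∎

## F Proof of Theorem 8

Write $\mathbb E_k=\mathbb E[\,\cdot\mid\bar y_k=1]$. Given the $k$-th coordinates of all label vectors, the instances with $\bar y_k=1$ are i.i.d. from the law of $x$ given $y\ne k$.

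For a class with values in $[0,C_\ell]$ and a sample of size $N$, each one-sided uniform deviation is at most twice the Rademacher complexity plus $C_\ell\sqrt{\ln(1/\delta')/(2N)}$, with probability at least $1-\delta'$ (Mohri et al., 2012). Apply the contraction lemma and a union bound over $4q+2$ events. With probability at least $1-\delta$, for all $k$ and all $f_k\in\mathcal F$,
$$|(\widehat{\mathbb E}-\mathbb E)\ell(f_k)|\le E_0,\qquad|(\widehat{\mathbb E}_k-\mathbb E_k)\ell(\pm f_k)|\le E_k.$$

We have $R(f)=\sum_k[R_k^{\rm P}+(1-\pi_k)\mathbb E_k\ell(-f_k)]$, where
$$R_k^{\rm P}=\mathbb E\ell(f_k)-(1-\pi_k)\mathbb E_k\ell(f_k)=\mathbb E[e_k\ell(f_k)]\ge0.$$
Hence $R_k^{\rm P}=g(R_k^{\rm P})$.

The argument of $g$ in $\widetilde R_p$ differs from $R_k^{\rm P}$ by at most $E_0+E_k+C_\ell|p_k-\pi_k|$. The other term has error at most $E_k+C_\ell|p_k-\pi_k|$. Since $L_g\ge1$,
$$\sup_f|\widetilde R_p(f)-R(f)|\le L_g\sum_k\big(E_0+2E_k+2C_\ell|p_k-\pi_k|\big).$$
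The excess risk of a minimizer of $\widetilde R_p$ is at most twice this quantity. ∎
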